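# CAST: Chronologically Invariant Embeddings for Averaging GNNs, with the Optimal Black-Box Exponent 2/3 at Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of removing the train–test shift that a chronological split induces in a graph neural network. Evaluating each node in the graph as it stood at that node's timestamp gives representations whose whole distribution is time-invariant in stationary block models with bounded lags, after an initial period. Done directly, this takes one pass per timestamp. We propose Cached And Sampled Time-of-arrival embedding (CAST) for networks with averaging aggregation and Lipschitz layers, scaled to be nonexpansive. At fixed depth and width, on any undirected graph with $m$ edges and $T$ timestamps, all these embeddings can be computed to root-mean-square error $\varepsilon$ at cost $\tilde O(m\min\{T,\varepsilon^{-2/3}\})$. For three or more layers accessed as black boxes, and $m\ge 2T$, this is optimal up to logarithmic factors, while the deterministic complexity is $\Theta(m\min\{T,\varepsilon^{-1}\})$. The upper exponent $2/3$ persists at depth $o(\log(1/\varepsilon))$, and with polynomial dependence on depth when the layers are smooth. For nonsmooth layers in the $\ell_1$ norm, logarithmic depth forces the black-box exponent arbitrarily close to 1 as the width grows.

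## 1 Introduction

Under a chronological split, a classifier is fitted on old nodes and applied to the newest ones. An old node has neighbors on both sides of its timestamp, whereas a newest node has no later neighbors. Message passing turns this difference into a distribution shift.

IMPaCT (Anonymous) seeks a correction that is both invariant and scalable. Its reweighting and normalization methods align approximations of the first two moments. Its mono-directional variant discards every message that travels backward in time, which also changes the computation at test nodes.

A complete correction is available in principle: embed each node in the snapshot taken at its own timestamp. We call the result the *arrival-time embedding*. It leaves the network unchanged on the newest nodes and aligns entire distributions. However, every timestamp now has its own graph, so with fine timestamps the direct computation is quadratic. We ask how much of this cost is necessary. Table 1 summarizes the answer.

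**Table 1:** Cost per edge at error $\varepsilon$, for nonexpansive averaging networks and sufficiently many timestamps. The first three lower bounds count black-box evaluations and are unconditional.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Deterministic, depth $K\ge3$ | $O(K^3/\varepsilon)$ | $\Omega(1/\varepsilon)$ |
| Randomized, fixed width and depth $K\ge3$ | $\tilde O(\varepsilon^{-2/3})$ | $\Omega(\varepsilon^{-2/3})$ |
| Randomized, $\ell_1$ norm, width $d(\eta)$, depth $\eta\log(1/\varepsilon)$ | $\tilde O(1/\varepsilon)$ | $\varepsilon^{-1+\eta}$ |
| Randomized, fixed width and curvature, any depth | $\mathrm{poly}(K)\,\varepsilon^{-2/3}$ | – |
| Explicit Euclidean network, depth 3, up to poly(width) | $\tilde O(\varepsilon^{-2/3})$ | $\varepsilon^{-1/2+o(1)}$ under SETH |

**Contributions.** (a) We give a data structure for nonexpansive averaging networks of fixed depth and width that handles arbitrary edge insertions, deletions and embedding queries at amortized cost $\tilde O(\varepsilon^{-2/3})$. (b) We prove that this exponent is optimal in the black-box model, and that deterministic algorithms cannot attain it. (c) We show that depth of order $\log(1/\varepsilon)$ is where this exponent can first fail, and that smooth layers avoid the failure. (d) Under the Strong Exponential Time Hypothesis (SETH), we show that high precision needs essentially quadratic time even for an explicit three-layer network.

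## 2 Related Work

### 2.1 Graph Neural Networks

GraphSAGE (Hamilton et al., 2017) scales by sampling neighbors. SGC (Wu et al., 2019) scales by precomputing a linear version of GCN (Kipf & Welling, 2017). Chen et al. (2018) reduce sampling variance by using stale activations as control variates. Restricting computation to data available at prediction time is standard in temporal models (Xu et al., 2020), and Wang et al. (2026) document what happens to benchmarks when the restriction is violated.

### 2.2 Domain Adaptation

Standard bounds control test risk by training risk, a distance between domains, and a term for disagreement between labelings (Ben-David et al., 2010; Redko et al., 2017). IMPaCT bounds a Wasserstein distance after aligning means. For arrival-time embeddings the joint law of representation and label is invariant, so only numerical error remains.

### 2.3 Prior Studies

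The closest algorithms maintain propagated features under graph updates. Zhang et al. (2016) analyze residual pushing for dynamic personalized PageRank. Zheng et al. (2022) apply pushing to linear GNNs, and Banihashem et al. (2026) obtain amortized guarantees for a nonlinear propagation model. Our cache follows this line. Any method that keeps an accurate estimate at every node must pay $\Omega(1/\varepsilon)$ per update (Proposition 5.1). We get below that bound by refining only the nodes that are queried.

For linear propagation, combining pushes with random walks is the bidirectional idea of Lofgren et al. (2016). Our nonlinear estimator adapts multilevel Monte Carlo (Heinrich & Sindambiwe, 1999; Giles, 2008) in its recursive form (Hutzenthaler et al., 2020; Syed & Wang, 2023). Alone, that technique costs about $\varepsilon^{-2}$ per node.

Our shallow lower bound embeds in a graph the bump construction used for parametric integration (Heinrich & Sindambiwe, 1999). The deep one composes codes of large dual distance, a tool from property testing (Ben-Sasson et al., 2005). The conditional one resembles hardness reductions for attention (Keles et al., 2023). To our knowledge, the $\varepsilon^{-2/3}$ bound for nonlinear networks, its optimality, and the depth threshold are new.

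## 3 Method Explanation

### 3.1 Motivation of Our Method

A new edge moves the average at a node of degree $D$ by $O(1/D)$, and informing that node's neighbors costs $O(D)$. These effects cancel, so a cache of accuracy $R$ costs about $1/R$ per edge. At query time only the error of the cache has to be sampled, which takes about $(R/\varepsilon)^2$ samples. The two costs balance at $R=\varepsilon^{2/3}$. The main obstacle is that each nonlinear layer converts sampling noise into bias.

### 3.2 Problem Setting

Graphs are undirected, and self-loops are allowed. States lie in $\mathbb R^d$ with a norm $\|\cdot\|$ and unit ball $\mathbb B$. Each ordered pair of neighbors has a fixed attribute $e_{vu}$, such as a time lag or static descriptors of its endpoints. The network is

$$h_v^0=x_v,\qquad h_v^k=\frac1{\deg v}\sum_{u\in\mathcal N_v}\psi_k\big(h_v^{k-1},h_u^{k-1},e_{vu}\big),\quad 1\le k\le K. \tag{1}$$

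An empty average is zero. We call the network *admissible* if it satisfies two assumptions.

*Assumption 1.* For each $k$ there is $\theta_k\in[0,1]$ such that, for all arguments,

$$\|\psi_k(a,b,e)-\psi_k(a',b',e)\|\le\theta_k\|a-a'\|+(1-\theta_k)\|b-b'\|. \tag{2}$$

*Assumption 2.* Features lie in $\mathbb B$, and $\psi_k(a,b,e)\in\mathbb B$ whenever $a,b\in\mathbb B$. A feature may depend on the node's current degree $D$, provided $\|x_v(D+1)-x_v(D)\|\le1/(D+1)$.

For Lipschitz layers, the conditions on $\psi_k$ only fix the unit of error. Suppose $\psi_k$ has Lipschitz constants $\alpha_k,\alpha_k'$ in its two states and $\|\psi_k(0,0,e)\|\le c_k$. Put $s_0=1$ and $s_k=(\alpha_k+\alpha_k')s_{k-1}+c_k$. Dividing layer $k$ by $s_k$ makes the network admissible. Errors are then measured in units of $s_K$, which may grow exponentially with $K$.

Node-wise updates can be absorbed into the next message function. The symmetrically normalized ReLU GCN also takes the form (1), after dividing states by $\sqrt{\deg v}$ and adding $(\deg v)^{-1/2}$ as a feature. Its error is then degree-normalized.

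**Definition 3.1.** *Let $G_{\le t}$ be the subgraph induced by nodes with timestamp at most $t$. The arrival-time embedding of $v$ is $H_v=h_v^K(G_{\le t_v})$. An algorithm has accuracy $\varepsilon$ if, on every input, its outputs satisfy $\mathbb E\|\hat H_v-H_v\|^2\le\varepsilon^2$ for every $v$.*

The full graph $G$ has $n$ nodes, $m$ edges, $T$ timestamps and no isolated nodes. We take $\varepsilon\le1/2$. Evaluating $\psi_k$, performing a vector operation, and sampling a neighbor each cost one unit. A *black-box* algorithm knows the whole graph but learns about the $\psi_k$ only by evaluating them.

Let $\tau\ge1$ be such that independent centered random vectors satisfy

$$\mathbb E\Big\|\sum_i Z_i\Big\|^2\le\tau^2\sum_i\mathbb E\|Z_i\|^2. \tag{3}$$

The Euclidean norm has $\tau=1$. By John's theorem, $\tau=\sqrt d$ works for every norm.

The next statement explains why $H_v$ is the right target. It concerns the temporal stochastic block model (TSBM) with times $1,\dots,T$, equally many nodes per time, and i.i.d. label–feature pairs. Edges are conditionally independent, with probabilities depending on the two labels and the lag. Attributes depend only on features and lag.

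**Theorem 3.1.** *Suppose edge probabilities vanish beyond lag $W$. Let $t_v>(K+1)W$ and $t_u=T$. Then $(H_v,y_v)$ has the same law as $(h_u^K(G),y_u)$. If $\hat H$ has accuracy $\varepsilon$, then every loss $\mathcal L(h,y)$ that is $\Lambda$-Lipschitz in $h$ satisfies*

$$\big|\mathbb E\,\mathcal L(\hat H_v,y_v)-\mathbb E\,\mathcal L(h_u^K(G),y_u)\big|\le\Lambda\varepsilon .$$

**Sketch of proof.** The two nodes see time-shifted copies of one random graph. See Appendix A.1.

None of the remaining results assumes a random graph.

### 3.3 Outline of CAST Methods

We solve a more general problem. Starting from an edgeless graph, edges are inserted and deleted, and a query asks for the current $h_v^K$. To obtain arrival-time embeddings, we go through the timestamps in order, insert the new edges of $G_{\le t}$, and query the nodes of time $t$. This uses $m$ insertions and $n$ queries. Section 4 builds the data structure, and Section 5 proves the lower bounds.

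## 4 Caching and Sampling Methods

### 4.1 Lazy Cache

**Definition 4.1.** *Fix $R\in(0,1]$ and put $r=R/(K+1)$. Each node stores published states $p_v^0,\dots,p_v^K$, initially zero, and maintains exactly*

$$\mu_v^0=x_v,\qquad \mu_v^k=\frac1{\deg v}\sum_{u\in\mathcal N_v}\psi_k\big(p_v^{k-1},p_u^{k-1},e_{vu}\big).$$

*After an edge update, layers are processed in increasing order. A non-isolated node with $\|\mu_v^k-p_v^k\|>r$ republishes: it sets $p_v^k\leftarrow\mu_v^k$ and corrects the affected averages in layer $k+1$.*

**Theorem 4.1.** *For an admissible network, any $M$ edge updates cost $O(K^3M/R)$ in total. After each update, every non-isolated node satisfies $\|\mu_v^k-p_v^k\|\le r$ and $\|h_v^k-p_v^k\|\le R$ for all $k$.*

**Sketch of proof.** Republishing passes degree-weighted residual to the next layer without increasing it. See Appendix A.2.

Taking $R=\varepsilon$ gives a deterministic algorithm of cost $O(K^3m/\varepsilon)$.

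### 4.2 Multilevel Correction

A query at an isolated node returns zero. Other queries use the following recursion.

**Definition 4.2.** *Fix $\delta\in(0,1]$. Set $E(k,v,0)=p_v^k$, and $E(0,v,\ell)=x_v$ for $\ell\ge1$. For $k,\ell\ge1$, set*

$$E(k,v,\ell)=\mu_v^k+\sum_{j=1}^{\ell+1}\frac1{n_j}\sum_{i=1}^{n_j}D_{j,i},\qquad n_j=\Big\lceil \frac{72\tau^2}{\delta}\,2^{(2+\delta)(\ell+1-j)}\Big\rceil. \tag{4}$$

*The $D_{j,i}$ are independent copies of $\Psi_j-\Psi_{j-1}$, where*

$$\Psi_j=\psi_k\big(E(k-1,v,j),\,E(k-1,U,j),\,e_{vU}\big).$$

*The two terms of a copy share one uniform neighbor $U$ of $v$. Every recursive call uses fresh randomness.*

Let $L=\lceil\log_2(1/\varepsilon)\rceil$ and $\Gamma=\big(C\tau(1+L/K)\big)^{2K}$, with $C$ a sufficiently large absolute constant.

**Theorem 4.2.** *For an admissible network and any $R\in[\varepsilon,1]$, CAST has amortized update cost $O(K^3/R)$. It answers a query with root-mean-square error at most $\varepsilon$ at cost $O(\Gamma R^2/\varepsilon^2)$. Consequently, all arrival-time embeddings can be computed with accuracy $\varepsilon$ at cost*

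$$O\Big(\Gamma\big(m+m^{2/3}n^{1/3}\varepsilon^{-2/3}\big)\Big)=O\big(\Gamma\, m\,\varepsilon^{-2/3}\big). \tag{5}$$

**Sketch of proof.** The means in (4) telescope, so only the finest level contributes bias. Fine levels have small variance and need few samples. See Appendix A.3.

At fixed width, $\Gamma=O(\log^{2K}(1/\varepsilon))$ for fixed $K$, and $\Gamma=\varepsilon^{-o(1)}$ whenever $K=o(\log(1/\varepsilon))$. The cache is deterministic and queries do not alter it. The guarantee therefore holds even when updates depend on earlier answers.

### 4.3 Path Correction for Smooth Layers

A network has *curvature at most $\beta$* if each $\psi_k$ is differentiable in its states and, for states in $\mathbb B$,

$$\|\psi_k(a',b',e)-\psi_k(a,b,e)-J_1(a'-a)-J_2(b'-b)\|\le\beta\max\{\|a'-a\|,\|b'-b\|\}^2. \tag{6}$$

Here $J_1,J_2$ are the partial Jacobians at $(a,b,e)$. In this subsection a Jacobian–vector product also costs one unit.

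**Theorem 4.3.** *For an admissible network of curvature at most $\beta$ and any depth, queries can be answered with root-mean-square error at most $\varepsilon$ at cost $O(K\tau^2\varepsilon^{-2/3})$. The amortized update cost is $O\big(K^3(\varepsilon^{-2/3}+\sqrt{K\beta/\varepsilon})\big)$.*

**Sketch of proof.** The squared cache error is below the target accuracy, so we may linearize at the cache and sample single paths. See Appendix A.4.

Linear propagation is the case $\beta=0$.

## 5 Limits of Scalability

### 5.1 Networks of Fixed Depth

**Proposition 5.1.** *A method that stores an estimate within $\varepsilon$ of $h_v^K$ for every node after every insertion needs $\Omega(1/\varepsilon)$ amortized writes, already for two linear averaging layers.*

The next theorem covers all black-box algorithms, including those that see the entire history in advance.

**Theorem 5.2.** *Let $N,\Delta,\nu$ be positive integers. There is a graph with $N+1$ timestamps, $n=\nu(2N+\Delta)$ nodes and $m=2\nu N\Delta$ edges on which the following hold for admissible networks with $d=1$ and $K=3$.*

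*(a) A randomized black-box algorithm of accuracy $\varepsilon\le(512N^3\Delta)^{-1/2}$ makes at least $mN/4$ evaluations in expectation on some network.*

*(b) A deterministic black-box algorithm of accuracy $\varepsilon\le1/(32N)$ makes at least $mN/4$ evaluations on some network.*

**Sketch of proof.** Each arrival moves a hub to a new state, at which its incoming messages carry fresh random signs. Appendix A.5 proves this theorem, the preceding proposition and the following corollary.

**Corollary 5.2.1.** *Fix the width, the norm and $K\ge3$. Let $\varepsilon\le1/64$, $T\ge2$ and $m\ge2T$. Over admissible networks and graphs with at most $m$ edges and $T$ timestamps, the worst-case black-box cost of arrival-time embedding is*

$$\tilde\Theta\big(m\min\{T,\varepsilon^{-2/3}\}\big)\ \text{ with randomization},\qquad \Theta\big(m\min\{T,\varepsilon^{-1}\}\big)\ \text{ without}.$$

*The tilde hides powers of $\log(1/\varepsilon)$.*

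In particular, one pass per snapshot is optimal for exact black-box computation. When $\Delta\le N$ we have $m/n\asymp\Delta$. Part (a) therefore also matches the three-parameter bound (5), up to $\Gamma$, for average degrees up to order $\varepsilon^{-1/2}$.

### 5.2 Networks of Logarithmic Depth

The factor $\Gamma$ becomes a power of $1/\varepsilon$ at logarithmic depth. Some loss of this kind is unavoidable.

**Theorem 5.3.** *For every $\eta>0$ there is a width $d$ with the following property. For all sufficiently small $\varepsilon$, there are a graph and a depth $K\le\eta\log(1/\varepsilon)$ such that every randomized black-box algorithm of accuracy $\varepsilon$ makes at least $m\varepsilon^{-1+\eta}$ expected evaluations on some network admissible in the $\ell_1$ norm.*

**Sketch of proof.** A butterfly graph decodes a recursively shared secret. Each layer loses a constant factor of signal but multiplies the required evaluations by $d/10$. See Appendix A.6.

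For this class the deterministic cache is thus nearly optimal, even among randomized algorithms.

### 5.3 Explicit Networks

Orthogonal Vectors asks whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair. Randomized SETH rules out time $N^{2-\eta}\mathrm{poly}(d)$ for every $\eta>0$ (Williams, 2005).

**Theorem 5.4.** *Assume randomized SETH and let $\eta>0$. Consider explicitly given three-layer networks that are admissible in the Euclidean norm and piecewise linear in their states. No algorithm computes their arrival-time embeddings with accuracy $\varepsilon$ in time $m\varepsilon^{-1/2+\eta}\mathrm{poly}(d)$, or in time $m^{2-\eta}\mathrm{poly}(d,\log(1/\varepsilon))$.*

**Sketch of proof.** Each arrival loads one vector into the center of a star, where it is compared with all the leaves. See Appendix A.7.

## 6 Conclusions

Arrival-time embeddings remove the chronological shift in the stationary, bounded-lag TSBM without changing the network on test nodes. For admissible networks of fixed width and fixed depth at least three, their black-box cost per edge is $\min\{T,\varepsilon^{-2/3}\}$, up to logarithms. This improves on both the $\varepsilon^{-1}$ cost of caching and the $\varepsilon^{-2}$ cost of sampling.

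**Limitations.** For explicit networks, a gap remains between the exponents $1/2$ and $2/3$. We do not know the exponent for deep nonsmooth networks in the Euclidean norm, or whether $2/3$ is optimal for smooth networks. The lower bounds concern worst-case graphs and per-node embeddings. They do not exclude cheaper methods that match only a population law. With few timestamps, direct recomputation is preferable. We assume exact arithmetic and report no experiments.

## A Appendix

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

### A.1 Proof of Theorem 3.1

By (1), $h_v^K$ is determined by the ball of radius $K+1$ around $v$. The extra step accounts for degree-dependent features. Hence $H_v$ is a function of the rooted, marked subgraph on the times $t_v-(K+1)W,\dots,t_v$, and this function uses times only through their differences.

All these times lie in $\{1,\dots,T\}$. After shifting $t_v$ to zero, the joint law of the subgraph and $y_v$ does not depend on $t_v$. Since $G_{\le T}=G$, we have $H_u=h_u^K(G)$, which proves the first claim.

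The accuracy guarantee holds for each realization of the graph, so $\mathbb E\|\hat H_v-H_v\|\le\varepsilon$. The second claim follows. ∎

### A.2 Proof of Theorem 4.1

**Accuracy.** By Assumption 2 and convexity, all $p_v^k$, $\mu_v^k$ and $h_v^k$ stay in $\mathbb B$. Republishing in layer $k$ changes averages only in layer $k+1$. One increasing sweep therefore restores $\|\mu_v^k-p_v^k\|\le r$ in all layers.

By (2), $\|h_v^k-\mu_v^k\|\le\max_u\|h_u^{k-1}-p_u^{k-1}\|$, where $u$ ranges over non-isolated nodes. Since $\mu_v^0=h_v^0$, induction gives $\|h_v^k-p_v^k\|\le(k+1)r\le R$.

**Cost.** Store the sums $S_v^k=(\deg v)\mu_v^k$, and define

$$\Phi_k=\sum_v\big\|S_v^k-(\deg v)\,p_v^k\big\|.$$

Initially $\Phi_k=0$.

Consider an edge update, before any republishing. For $k\ge1$, the vector at an endpoint changes by plus or minus one message minus $p_v^k$. This change has norm at most 2. For $k=0$, when the degree moves between $D$ and $D+1$, the change is

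$$\pm\big[x_v(D+1)+D\big(x_v(D+1)-x_v(D)\big)-p_v^0\big],$$

of norm at most 3. So the update raises each $\Phi_k$ by at most 6, and adjusting the sums costs $O(K)$.

Give a republication at $(v,k)$ the weight $w=(\deg v)\|\mu_v^k-p_v^k\|$. It lowers $\Phi_k$ by $w$. The node $v$ is the receiver of $\deg v$ messages and the sender of $\deg v$ messages. By (2), $\Phi_{k+1}$ rises by at most $\theta_{k+1}w+(1-\theta_{k+1})w=w$.

Let $W_k$ be the total weight of republications in layer $k$, with $W_{-1}=0$. Since $\Phi_k\ge0$, we get $W_k\le6M+W_{k-1}$, and so $W_k\le6(k+1)M$.

A republication costs $O(\deg v)$, including the threshold tests at nodes whose sums change. No other node needs testing. Since $w>r\deg v$, the total cost is

$$O\Big(KM+\sum_kW_k/r\Big)=O(K^3M/R).\qquad∎$$

### A.3 Proof of Theorem 4.2

**Accuracy.** We show by induction on $k$ that, for all non-isolated $v$ and all $\ell\ge0$,

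$$\|E(k,v,\ell)-h_v^k\|_{L^2}\le R2^{-\ell}. \tag{7}$$

For $\ell=0$ this is Theorem 4.1. For $k=0$ and $\ell\ge1$ the estimate is exact.

Let $k,\ell\ge1$ and put $\Psi=\psi_k(h_v^{k-1},h_U^{k-1},e_{vU})$. Then $\mathbb E\Psi=h_v^k$ and $\mathbb E\Psi_0=\mu_v^k$. Conditioning on $U$ and using (2), Minkowski's inequality and the induction hypothesis gives

$$\|\Psi_j-\Psi\|_{L^2}\le R2^{-j}\qquad(j\ge0).$$

The expectation of (4) telescopes to $\mathbb E\Psi_{\ell+1}$. The bias is therefore at most $R2^{-\ell-1}$.

Also $\|D_{j,i}\|_{L^2}\le3R2^{-j}$, so $\|D_{j,i}-\mathbb ED_{j,i}\|_{L^2}\le6R2^{-j}$. For $\delta\in(0,1]$ we have $\sum_{i\ge0}2^{-\delta i}\le2/\delta$. By (3), the mean squared fluctuation of (4) is at most

$$\tau^2\sum_{j=1}^{\ell+1}\frac{36R^24^{-j}}{n_j}\le\frac\delta2R^24^{-\ell-1}\sum_{j=1}^{\ell+1}2^{-\delta(\ell+1-j)}\le R^24^{-\ell-1}.$$

Adding the bias and the fluctuation in $L^2$ proves (7).

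**Cost.** Suppose every call $E(k-1,\cdot,j)$ costs at most $B_{k-1}2^{(2+2\delta)j}$, with $B_{k-1}\ge1$. This holds with $B_0=O(1)$. Each $D_{j,i}$ makes four such calls, at levels at most $j$. So $E(k,v,\ell)$ costs at most a constant times

$$\frac{\tau^2B_{k-1}}\delta\sum_{j=1}^{\ell+1}2^{(2+\delta)(\ell+1-j)}2^{(2+2\delta)j}\le\frac{2\tau^2B_{k-1}}{\delta^2}\,2^{(2+2\delta)(\ell+1)}.$$

Thus $B_k\le(C'\tau/\delta)^2B_{k-1}$ for an absolute constant $C'$.

Choose $\ell=\lceil\log_2(R/\varepsilon)\rceil\le L$ and $\delta=K/(K+L)$. Then (7) gives error at most $\varepsilon$. Moreover $2^{2\delta\ell}\le4^K$ and $2^{2\ell}\le4R^2/\varepsilon^2$, so a query costs $O(\Gamma R^2/\varepsilon^2)$.

**All embeddings.** The total cost is $O(K^3m/R+\Gamma nR^2/\varepsilon^2)$. Take $R=\min\{1,(m\varepsilon^2/n)^{1/3}\}$. This is at least $\varepsilon$, because $m/n\ge1/2\ge\varepsilon$.

If $R<1$, both $m/R$ and $nR^2/\varepsilon^2$ equal $m^{2/3}n^{1/3}\varepsilon^{-2/3}$. If $R=1$, both are at most $m$. Since $K^3=O(\Gamma)$, we obtain (5). ∎

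### A.4 Proof of Theorem 4.3

Run the cache with $R=\min\{\varepsilon^{2/3},\sqrt{\varepsilon/(2K\beta)}\}$. Theorem 4.1 gives the update cost.

Put $\rho_v^k=\mu_v^k-p_v^k$ and $Y(0,v)=\rho_v^0$. For $k\ge1$, draw a uniform neighbor $U$ and let $J_1,J_2$ be the Jacobians of $\psi_k$ at $(p_v^{k-1},p_U^{k-1},e_{vU})$. With a fresh recursive call, set

$$Y(k,v)=\rho_v^k+\begin{cases}\theta_k^{-1}J_1\,Y(k-1,v)&\text{with probability }\theta_k,\\ (1-\theta_k)^{-1}J_2\,Y(k-1,U)&\text{with probability }1-\theta_k.\end{cases}$$

By (2), the operator norms of $J_1$ and $J_2$ are at most $\theta_k$ and $1-\theta_k$. Hence $\|Y(k,v)\|\le(k+1)r\le R$. One sample costs $O(K)$.

By (6) and Theorem 4.1,

$$h_v^k-p_v^k=\rho_v^k+\mathbb E_U\big[J_1(h_v^{k-1}-p_v^{k-1})+J_2(h_U^{k-1}-p_U^{k-1})\big]+\zeta,\qquad\|\zeta\|\le\beta R^2.$$

The means $\mathbb EY(k,v)$ obey the same recursion with $\zeta=0$, and have the same initial values. By induction,

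$$\|p_v^K+\mathbb EY(K,v)-h_v^K\|\le K\beta R^2\le\varepsilon/2.$$

Return $p_v^K$ plus the average of $s=\lceil16\tau^2R^2/\varepsilon^2\rceil$ independent samples. By (3), its fluctuation in $L^2$ is at most $2\tau R/\sqrt s\le\varepsilon/2$. The cost is $O(Ks)=O(K\tau^2\varepsilon^{-2/3})$. ∎

### A.5 Proofs for Section 5.1

**The graph.** Take $\nu$ disjoint copies of the following graph. At time 0 there are $\Delta$ hubs and $N$ leaves, all with feature 0, and every hub is joined to every leaf. At each time $i=1,\dots,N$, a probe with feature 1 arrives and is joined to all hubs. Attributes record the identities of the two endpoints.

Let $\psi_1(a,b,e)=b$. At time $i$, each hub has first-layer state $z_i=i/(N+i)$, and

$$z_i-z_{i-1}=\frac N{(N+i)(N+i-1)}>\frac1{4N}. \tag{8}$$

**Proof of Proposition 5.1.** Take $\Delta=1$, $N=\lfloor1/(8\varepsilon)\rfloor$ and $\psi_2(a,b,e)=b$. Every leaf has second-layer state $z_i$ at time $i$. By (8), each probe moves this state by more than $2\varepsilon$. So $2N$ insertions force $N^2$ writes. ∎

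**Proof of Theorem 5.2.** Put $\omega=1/(8N)$ and

$$\chi_i(z)=\max\{0,\ \omega-|z-z_i|\}.$$

By (8), these functions have disjoint supports. For each adjacent hub $c$ and leaf $l$, and each $i\in\{1,\dots,N\}$, choose a sign $s_{c,l,i}$. Define

$$\psi_2(a,b,e_{cl})=\sum_{i=1}^Ns_{c,l,i}\,\chi_i(a).$$

Let $\psi_2$ vanish for all other attributes, and let $\psi_3(a,b,e)=b$. The network is admissible for every choice of signs.

Each evaluation depends on at most one sign, which we reveal to the algorithm. A probe $v$ of time $i$ has

$$H_v=\kappa_i\sum_{c,l}s_{c,l,i},\qquad\kappa_i=\frac\omega{\Delta(N+i)}\ge\frac1{16N^2\Delta}.$$

The sum runs over the $N\Delta$ hub–leaf pairs in its copy. The $\nu N$ probes involve disjoint sets of signs. Let $V_v$ count the signs of probe $v$ that are never revealed.

(a) Draw all signs independently and uniformly. Given the algorithm's random seed and transcript, the unrevealed signs remain independent and uniform. Therefore $\varepsilon^2\ge\kappa_i^2\,\mathbb EV_v$. The bound on $\varepsilon$ gives $\mathbb EV_v\le N\Delta/2$. Summing over probes, the expected number of evaluations is at least $\nu N\cdot N\Delta/2=mN/4$. Some choice of signs attains at least this expectation.

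(b) Run the algorithm with all signs equal to $+1$. If it makes fewer than $mN/4$ evaluations, some probe has $V_v>N\Delta/2$. Flipping that probe's unrevealed signs leaves the output unchanged. It moves $H_v$ by $2\kappa_iV_v>1/(16N)\ge2\varepsilon$, contradicting accuracy. ∎

**Proof of Corollary 5.2.1.** The upper bounds follow from Theorems 4.1 and 4.2 and from direct recomputation, which costs $O(KmT)$.

For the lower bounds, take $\Delta=1$ and $\nu=\lfloor m/(2N)\rfloor$. Use $N=\min\{T-1,\lfloor\varepsilon^{-2/3}/8\rfloor\}$ in part (a) and $N=\min\{T-1,\lfloor1/(32\varepsilon)\rfloor\}$ in part (b).

To increase the depth, append layers $\psi_k(a,b,e)=a$. To increase the width, place scalar states along a unit vector and read them with a norm-one functional equal to 1 on that vector. ∎

### A.6 Proof of Theorem 5.3

**A code.** Let $d\ge20$ be a multiple of 10. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. A uniformly random subspace of $\mathbb F_2^d$ of dimension $d/2$ contains a given nonzero vector with probability at most $2^{-d/2}$. Hence some such subspace has minimum weight greater than $d/10$. Let $\mathcal C$ be its dual.

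Any $d/10$ coordinates of a uniform element of any coset of $\mathcal C$ are then uniform. Since $2^{d/2}2^{0.47d}<2^d$, there is also a vector $q$ at distance greater than $d/10$ from $\mathcal C$. Every element of $q+\mathcal C$ is equally far from $\mathcal C$.

**Sharing a bit.** Fix $J\ge1$ and put $N=d^J$. Start from a uniform root bit $\xi_J$. For $j=J,\dots,1$, expand each bit $\xi_j(w_{j+1},\dots,w_J)$ independently into a vector

$$\big(\xi_{j-1}(c,w_{j+1},\dots,w_J)\big)_{c\in[d]}.$$

This vector is uniform on $\mathcal C$ if the bit is 0 and uniform on $q+\mathcal C$ if it is 1. The process produces leaf bits $\xi_0(w)$ for $w\in[d]^J$.

We claim that any set of fewer than $(d/10)^j$ leaves below a bit of level $j$ has the same conditional law for both values of that bit. For $j=0$ the set is empty. For $j\ge1$, fewer than $d/10$ child subtrees contain at least $(d/10)^{j-1}$ leaves of the set. The root bits of these subtrees are jointly uniform in either case. By induction, the leaves selected in each other subtree have a law that does not depend on its root bit. The subtrees are independent given their root bits, so the claim follows.

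Make $N$ independent copies of this process, called blocks. Let $s_{w,i}$ be leaf bit $w$ of block $i$.

**The graph.** At time 0 there are a clock node and nodes $(j,w)$, for $0\le j\le J$ and $w\in[d]^J$. Join the clock to every $(0,w)$. Join $(j-1,w')$ to $(j,w)$ whenever $w'$ and $w$ agree outside coordinate $j$.

Enumerate $[d]^J$ as $w^{(1)},\dots,w^{(N)}$. Probe $i$ arrives at time $i$ and is joined to the clock and to $(J,w^{(i)})$. Thus $m=(Jd+3)N$.

Let $\mathbf 1_c$ denote the $c$-th basis vector. Probes have feature $\mathbf 1_1$, and all other features are zero.

**The network.** Use $z_i$, $\omega$ and $\chi_i$ from Appendix A.5. Put $A_j=20^{-j}\omega/(d+1)$. View $\mathcal C$ as a subset of $\{0,1\}^d\subset\mathbb R^d$, and define

$$f_0(b)=b_1,\qquad f_j(b)=\min\Big\{A_j,\ \mathrm{dist}_{\ell_1}\Big(b,\frac{A_{j-1}}{2d}\,\mathcal C\Big)\Big\}\quad(j\ge1).$$

Below, $b$ is the sender's state, and all unlisted messages are zero.

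- In layer 1, every message is $b$.
- In layer 2, the clock sends $\sum_is_{w,i}\chi_i(b_1)\,\mathbf 1_1$ to $(0,w)$.
- In layer $j+2$, for $1\le j\le J$, node $(j-1,w')$ sends $f_{j-1}(b)\,\mathbf 1_{w'_j}$ to its neighbors of level $j$. For $j=J$, this message is multiplied by $(d+1)/(2d)$.
- In layer $J+3$, node $(J,w^{(i)})$ sends $f_J(b)\,\mathbf 1_1$ to probe $i$.

Every message is 1-Lipschitz in $b$ for the $\ell_1$ norm and preserves $\mathbb B$. So the network is admissible.

At time $i$, the clock has first-layer state $z_i\mathbf 1_1$. Node $(0,w)$ has degree $d+1$, so its second-layer state is $A_0s_{w,i}\mathbf 1_1$. With the bits of block $i$, we show by induction that

$$f_j\big(h^{j+2}_{(j,w)}\big)=A_j\,\xi_j(w_{j+1},\dots,w_J)$$

for all $w$ when $j<J$, and for $w=w^{(i)}$ when $j=J$.

Nodes of intermediate levels have degree $2d$, and $(J,w^{(i)})$ has degree $d+1$. In both cases the state equals $A_{j-1}/(2d)$ times the vector of child bits. If that vector lies in $\mathcal C$, the distance in $f_j$ is zero. Otherwise the distance is at least $\frac{A_{j-1}}{2d}\cdot\frac d{10}=A_j$. This completes the induction. Probe $i$ has degree 2, so its embedding is $\frac12A_J\xi_J\mathbf 1_1$.

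**Counting evaluations.** Each evaluation depends on at most one leaf bit, which we reveal. Let $Q=(d/10)^J$, and let $F_i$ be the event that fewer than $Q$ bits of block $i$ are revealed.

Fix the random seed and the other blocks. A complete transcript in $F_i$ occurs exactly when a particular set of fewer than $Q$ leaves takes particular values. By the claim, the root bit is uniform given this transcript. Hence $\varepsilon^2\ge\mathbb P(F_i)(A_J/4)^2$.

Choose the largest $J$ for which

$$\varepsilon\le\frac{A_J}6=\frac1{48(d+1)(20d)^J}.$$

Then $\mathbb P(F_i)\le1/2$ for every $i$. The expected number of evaluations is therefore at least

$$\frac{NQ}2=\frac{m\,(d/10)^J}{2(Jd+3)}=m\,\varepsilon^{-\frac{\log(d/10)}{\log(20d)}+o(1)}\qquad(\varepsilon\to0).$$

The depth is $J+3\le3+\log(1/\varepsilon)/\log(20d)$. Taking $d$ large in terms of $\eta$, and then $\varepsilon$ small, proves the theorem. ∎

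### A.7 Proof of Theorem 5.4

Let $a_1,\dots,a_N$ and $b_1,\dots,b_N$ be an Orthogonal Vectors instance, and put $a_0=0$. At time 0, create a star with center $c$ and $N$ leaves, all with feature zero. The attribute from receiver $c$ to leaf $j$ is $b_j$, and all other attributes are zero. At time $i$, attach to $c$ a probe with feature $(a_i-a_{i-1})/d$. Thus $m=2N$.

With $\lambda=1/(2Nd^2)$, let

$$\psi_1(a,b,e)=\psi_3(a,b,e)=b,\qquad\psi_2(a,b,e)=\min\{\langle e,a\rangle/d,\ \lambda\}\,\mathbf 1_1.$$

This network is admissible in the Euclidean norm.

At time $i$ the probe features telescope, giving $h_c^1=a_i/(d(N+i))$. The second-layer message from leaf $j$ is zero if $\langle a_i,b_j\rangle=0$, and equals $\lambda\mathbf 1_1$ otherwise. Messages from probes are zero. So probe $i$ has embedding

$$\frac\lambda{N+i}\,\#\{j:\langle a_i,b_j\rangle\ne0\}\,\mathbf 1_1 .$$

Set $\varepsilon=1/(16N^2d^2)$. Different counts give embeddings at least $4\varepsilon$ apart. By Markov's inequality, rounding an estimate of accuracy $\varepsilon$ recovers a given count with probability at least $3/4$. Majority votes over $O(\log N)$ independent runs recover all counts with high probability. An orthogonal pair exists exactly when some count is below $N$.

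Either running time in the theorem would therefore solve Orthogonal Vectors in time $N^{2-\eta'}\mathrm{poly}(d)$ for some $\eta'>0$, contradicting randomized SETH. ∎
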